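\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\Recovery}{\textup{\texttt{Recovery}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{Tight Bounds on Rook Codes for Long Matrix Products\\ and on Sum-Free Sets with Many Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rook Codes let a master compute a batch of $n$ matrix products on unreliable workers. Their recovery threshold, measured by the number of monomials that the master interpolates, is the size of a sumset. For products of two matrices, Censor-Hillel, Machino and Soto proved a lower bound of $\omega(n)$ and an upper bound of $ne^{O(\sqrt{\log n})}$, and asked whether the lower bound can be raised to meet the upper bound. The underlying problem, on multi-colored sum-free sets, is not translation invariant, so the usual density increment does not apply to it.

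We give an affirmative answer for products of $k$ matrices when $k$ is at least polylogarithmic in $n$, and we determine the constant in the exponent. For every $\eps>0$ there is a $C$ such that, for $(\log n)^C\le k\le n^{1/C}$, the optimal threshold is
\[
n\exp\Big((2\sqrt2\pm\eps)\sqrt{\log n\log k}\Big).
\]
In the same range, with $N$ in place of $n$, the largest $(k+1)$-colored sum-free set in $\Z/N\Z$ has size $N\exp(-(2\sqrt2\pm\eps)\sqrt{\log N\log k})$, and the upper bound holds in every abelian group of order $N$.

The proofs rest on one statement. For such $k$, every subset of the group has a small exceptional part, depending on that subset alone, such that a sum of non-exceptional elements of any $k$ subsets has a second representation. For fixed $k$, including $k=2$, the question remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

In coded computing, a master sends encoded inputs to many workers and reconstructs the output from those that respond. The \emph{recovery threshold} of a scheme is the number of responses that it requires. The lower it is, the more workers may fail.

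We consider a batch of $n$ products, each with $k\ge2$ factors. The master holds matrices $A^{(j)}_i$, for $i\in[n]$ and $j\in[k]$, and wants $A^{(1)}_iA^{(2)}_i\cdots A^{(k)}_i$ for every $i$. For $k=2$ this is batch matrix multiplication. Lagrange coded computing (LCC) solves the problem with threshold $k(n-1)+1$~\cite{LCC}.

~\\\textbf{\underline{Rook Codes for batch matrix products.}}
Rook Codes~\cite{SL,SFSL} have a simpler encoder, in which every input is attached to one monomial. They were introduced for $k=2$, and the definition extends directly to $k$ factors. Choose sets of non-negative integers $P_j=\{p_{j,1},\dots,p_{j,n}\}$ and put
\[
\tilde A^{(j)}(x)=\sum_{i\in[n]}A^{(j)}_i\,x^{p_{j,i}}\qquad(j\in[k]).
\]
Each worker returns the value of $\tilde A^{(1)}(x)\cdots\tilde A^{(k)}(x)$ at its own point. The exponents of this polynomial lie in $P_1+\dots+P_k$. Each desired product is the entire coefficient of its monomial exactly when the following holds.

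\begin{property}[Decodability]\label{prop:dec}
For all $i,i_1,\dots,i_k\in[n]$, if $p_{1,i_1}+\dots+p_{k,i_k}=p_{1,i}+\dots+p_{k,i}$, then $i_1=\dots=i_k=i$.
\end{property}

Following Censor-Hillel, Machino and Soto~\cite{CMS}, we identify the threshold of a Rook Code with the number of coefficients to be interpolated. Thus
\[
\Recovery_k(n):=\min|P_1+\dots+P_k|,
\]
where the minimum is over all choices with Property~\ref{prop:dec}. By Descartes' rule of signs, that many evaluations at any distinct positive reals determine the polynomial. All of our coding bounds concern this quantity. We do not study decoders that exploit special evaluation points.

~\\\textbf{\underline{What is the price of a monomial encoder?}}
It was shown in~\cite{CMS} that $\Recovery_2(n)=\omega(n)$, by the triangle removal lemma, and that $\Recovery_2(n)\le ne^{O(\sqrt{\log n})}$, by Behrend's construction~\cite{Behrend}. Both arguments extend to larger $k$, and they leave a wide gap. The construction loses a factor of about $\exp(2\sqrt2\sqrt{\log n\log k})$. The removal lemma with Fox's bound~\cite{Fox} forces a loss of only $\exp(\Omega(\log^*n))$, and the trivial bound is
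\begin{equation}\label{eq:trivial}
|P_1+\dots+P_k|\ge k(n-1)+1 .
\end{equation}
The authors of~\cite{CMS} ask, for $k=2$, whether the gap can be closed from below. They also point out the obstacle. Strong bounds for progression-free sets come from passing to a structured piece on which the set is denser. Here the sets $P_j$ are different, and nothing suggests that a dense piece of $P_1$ is matched to a dense piece of $P_2$.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{\textbf{Question:} Does Behrend's construction give the best Rook Codes, even when each factor may use its own exponents, matched in an arbitrary way?}}

\subsection{Our Contribution}

We show that it does, up to lower-order terms in the exponent, when the products are long. The required length is polylogarithmic in $n$, which corresponds to multiplicative depth $O(\log\log n)$. We obtain no new bound for fixed $k$.

~\\\textbf{\underline{Lower Bound.}} Our main result is the following.

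\begin{theorem}[Lower Bound]\label{thm:LB}
\textup{(a)} For every $\eps>0$ there is a $C$ such that, for all $n,k\ge2$ with $(\log n)^C\le k\le n^{1/C}$,
\[
\Recovery_k(n)\ge n\exp\Big((2\sqrt2-\eps)\sqrt{\log n\log k}\Big).
\]
\textup{(b)} There is an absolute constant $c>0$ such that, for all $n,k\ge2$,
\[
\Recovery_k(n)\ge n\exp\Big(c\min\big\{k^{c},\sqrt{\log n\log k}\big\}\Big).
\]
\end{theorem}

LCC loses only a factor of $k$. Hence, for $k=(\log n)^C$, Rook Codes need more responses than LCC by a factor of $\exp(\Theta(\sqrt{\log n\log\log n}))$.

We deduce Theorem~\ref{thm:LB} from a theorem on uniquely represented sums, which is proved in Section~\ref{sec:LB}.

\begin{theorem}\label{thm:AC}
Let $0<\eps\le1/2$, let $G$ be a finite abelian group, and let $k\ge(10^4+\log_2|G|)^{256/\eps^2}$. One can assign to every $A\subseteq G$ a subset $E(A)\subseteq A$ with
\[
|E(A)|\le k^{16}\,|G|\exp\Big(-(1-\eps)\sqrt{8\log|G|\log k}\Big)
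\]
so that the following holds. For all $A_1,\dots,A_k\subseteq G$ and all $a_j\in A_j\setminus E(A_j)$, there are $a_j'\in A_j$ with
\[
a_1'+\dots+a_k'=a_1+\dots+a_k\qquad\text{and}\qquad(a_1',\dots,a_k')\ne(a_1,\dots,a_k).
\]
\end{theorem}

The set $E(A_j)$ is chosen without looking at the other sets or at the matching between them. This is how we get around the lack of translation invariance.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:LB} given Theorem~\ref{thm:AC}}]
Fix a Rook Code and let $L=|P_1+\dots+P_k|$. We claim that if $0<\eps\le 1/2$, if $N\le n$ is a positive integer, and if $k\ge(10^4+\log_2(kN))^{256/\eps^2}$, then
\begin{equation}\label{eq:master}
\log(L/n)\ge(1-\eps)\sqrt{8\log N\log k}-20\log k .
\end{equation}

Let $M$ be a multiple of $N$ with $4kL\le M\le5kL$, and put $s_i=\sum_jp_{j,i}$. Choose $\theta\in[0,1)$ uniformly. Call $i$ \emph{safe} if $\theta(s-s_i)$ is at distance at least $k/M$ from $\Z$ for every $s\ne s_i$ in the sumset. An index is unsafe with probability at most $2kL/M\le1/2$, so we may fix $\theta$ with at least $n/2$ safe indices.

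Let $\sigma(p)=\lfloor M\{\theta p\}\rfloor$, where $\{\cdot\}$ is the fractional part. Suppose that $i$ is safe and $\sum_j\sigma(p_{j,i_j})=\sum_j\sigma(p_{j,i})$. Then $\theta(\sum_jp_{j,i_j}-s_i)$ is at distance less than $k/M$ from $\Z$. Hence $\sum_jp_{j,i_j}=s_i$, and Property~\ref{prop:dec} gives $i_1=\dots=i_k=i$. So $\sum_j\sigma(p_{j,i})$ has a unique representation in $\sigma(P_1)+\dots+\sigma(P_k)$. Changing a single index shows also that, for each $j$, the values $\sigma(p_{j,i})$ with $i$ safe are distinct.

Cut $\{0,\dots,M-1\}$ into $M/N$ blocks of length $N$. Let $A_{j,b}\subseteq\{0,\dots,N-1\}$ be the set of offsets of the elements of $\sigma(P_j)$ in block $b$, regarded as a subset of $G=\Z/kN\Z$. Two sums of $k$ offsets that agree in $G$ agree in $\Z$. By Theorem~\ref{thm:AC}, every safe $i$ therefore has a $j$ for which the offset of $\sigma(p_{j,i})$ lies in $E(A_{j,b})$, where $b$ is its block. Thus
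\[
\frac n2\le\sum_{j,b}|E(A_{j,b})|\le k\cdot\frac MN\cdot k^{16}\cdot kN\,e^{-(1-\eps)\sqrt{8\log N\log k}}\le5k^{19}L\,e^{-(1-\eps)\sqrt{8\log N\log k}},
\]
which gives~\eqref{eq:master}.

For (a), assume $\eps\le1$ and apply~\eqref{eq:master} with $N=n$ and with $\eps/6$ in place of $\eps$. Since $n\ge k^C\ge2^C$, its hypothesis holds once $C$ is large. Moreover $20\log k\le20\sqrt{\log n\log k/C}$, which is at most $\frac\eps2\sqrt{\log n\log k}$ for large $C$.

For (b), bounded $k$ is covered by~\eqref{eq:trivial}, which gives $L\ge3n/2$. For large $k$, apply~\eqref{eq:master} with $\eps=1/2$ and $N=\min\{n,\lfloor\exp(k^{1/1025})\rfloor\}$. By~\eqref{eq:trivial} we also have $40\log(L/n)\ge20\log k$. Adding the two inequalities gives $41\log(L/n)\ge\sqrt{2\log N\log k}$, and (b) follows.
\end{proof}

~\\\textbf{\underline{Upper Bound.}} The matching codes come from Behrend's construction. This direction is not new, and we include it to verify the constant (Section~\ref{sec:UB}).

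\begin{theorem}[Upper Bound]\label{thm:UB}
For every $\eps>0$ there is a $C$ such that, for all $n,k\ge2$ with $(\log n)^C\le k\le n^{1/C}$,
\[
\Recovery_k(n)\le n\exp\Big((2\sqrt2+\eps)\sqrt{\log n\log k}\Big).
\]
\end{theorem}

~\\\textbf{\underline{Multi-colored sum-free sets.}} A \emph{$(k+1)$-colored sum-free set} of size $n$ in an abelian group is a family of tuples $(a_{1,i},\dots,a_{k+1,i})$, $i\in[n]$, such that $a_{1,i_1}+\dots+a_{k+1,i_{k+1}}=0$ if and only if $i_1=\dots=i_{k+1}$.

\begin{corollary}\label{cor:colored}
For every $\eps>0$ there is a $C$ such that the following holds for all $N,k\ge2$ with $(\log N)^C\le k\le N^{1/C}$. Every $(k+1)$-colored sum-free set in an abelian group of order $N$ has size at most
\[
N\exp\Big(-(2\sqrt2-\eps)\sqrt{\log N\log k}\Big),
\]
and $\Z/N\Z$ contains one of size at least $N\exp(-(2\sqrt2+\eps)\sqrt{\log N\log k})$.
\end{corollary}

\subsection{Related Work}

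Rook Codes are due to Soto and Li~\cite{SL} and to Soto, Fan, Saldivia and Li~\cite{SFSL}. The closest earlier result is the lower bound of~\cite{CMS}. Matthews and Soto~\cite{MS} construct a version on algebraic curves. Polynomial codes for a single partitioned chain of matrices appear in~\cite{GV}.

For a fixed prime power $q$ and a fixed number of colors, the growth rate of multi-colored sum-free sets in $(\Z/q\Z)^d$ is known~\cite{BCC,KSS,LS}. The upper bounds use the polynomial method and save only a constant factor when $d=1$. In cyclic groups, Behrend-type constructions are standard; see~\cite[Lemma 3.4]{LS}. For groups of prime order, the published upper bounds known to us that improve on the order $N/k$ come from removal lemmas~\cite{Green,Fox}, and they save a factor of $\exp(\Theta(\log^*N))$. Aaronson~\cite{Aaronson} showed that, for three colors, strong bounds would in turn give strong bounds for arithmetic removal.

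Much more is known when all variables lie in one set and the equation is translation invariant~\cite{SS,KM,Kos}. Those results do not apply to differently colored sets. For three-term progressions, Behrend's constant $2\sqrt2$ is not optimal~\cite{EHPS}.

Our argument for a single set owes its outline to the work of Pham and Zakharov on non-averaging sets~\cite{PZ}. They combine changes of dimension with a density increment for points in nearly convex position. Lemma~\ref{lem:cap} below is a version of their Lemmas 1 and 2, with a similar estimate for convex functions. Their dimension is fixed, whereas ours grows, so we need the loss in density to be polynomial in the dimension. We also use some standard devices: a random dilation as in Ruzsa's modeling lemma, progressions inside convex bodies, and dissociated sets of characters (see~\cite{TV}). The main new ingredient is the notion of a balanced set, together with Lemma~\ref{lem:zero}, which finds a zero sum across unrelated balanced sets.

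\subsection{Roadmap}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:LB} proves Theorem~\ref{thm:AC}. Section~\ref{sec:UB} proves Theorem~\ref{thm:UB} and Corollary~\ref{cor:colored}. Section~\ref{sec:disc} discusses what remains open.

\section{Notation}\label{sec:notation}

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. For sets $A,B$ in an abelian group, $A\pm B=\{a\pm b:a\in A,\,b\in B\}$. For $t$ in $\R$ or $\R/\Z$, we write $\|t\|$ for the distance to the nearest integer and $e(t)=e^{2\pi it}$. Arguments of complex numbers lie in $(-\pi,\pi]$.

A character of $G$ is a homomorphism $\gamma$ to the unit circle. For a probability measure $\mu$ on a finite abelian group $G$, let $\widehat\mu(\gamma)=\sum_y\mu(y)\gamma(y)$. Convolution of measures multiplies their transforms, and
\[
\sum_\gamma\widehat\mu(\gamma)=|G|\,\mu(0),\qquad
\|1-\gamma\|_{L^2(\mu)}^2=2\big(1-\operatorname{Re}\widehat\mu(\gamma)\big).
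\]
The point mass at $y$ is $\mathbf 1_y$. An \emph{affine} map between abelian groups is a homomorphism plus a constant.

\section{A Behrend-Type Lower Bound on the Recovery Threshold}\label{sec:LB}

This section proves Theorem~\ref{thm:AC}. Fix $\eps,G,k$ as in the theorem, and set
\[
r=10^4+\lfloor\log_2|G|\rfloor,\qquad\delta=\eps/8\le1/16,\qquad R=\lceil k^\delta\rceil,\qquad\tau=r^9/k .
\]
The hypothesis gives $k\ge r^{4/\delta^2}$. Hence
\begin{equation}\label{eq:params}
2^r>|G|,\qquad r^4\le R^\delta,\qquad r^{64}\le k^\delta\le R\le2k^\delta\le 2k^{1/16}.
\end{equation}
Besides linear programming duality, we use two classical results (see, e.g.,~\cite{TV}).

\begin{theorem}[Dirichlet]\label{thm:dirichlet}
For every real $\xi$ and positive integer $J$ there are coprime integers $a,q$ with $1\le q\le J$ and $|\xi-a/q|\le1/(qJ)$.
\end{theorem}

\begin{theorem}[Minkowski's second theorem]\label{thm:minkowski}
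Let $K\subseteq\R^D$ be a compact convex body with $K=-K$. There are linearly independent $v_1,\dots,v_D\in\Z^D$ and $\lambda_1,\dots,\lambda_D>0$ with $v_i\in\lambda_iK$ and $\lambda_1\cdots\lambda_D\vol(K)\le2^D$.
\end{theorem}

\noindent\textbf{Overview:}
A second representation of $a_1+\dots+a_k$ is a nontrivial zero sum with one term from each set $A_j-a_j$. In Behrend's construction there is none, because every nonzero move points to the same side of a hyperplane. We define \emph{balanced} sets, in which one can move without such a drift, as seen by any character that varies little.

The proof then has two independent parts. First, any $k$ balanced sets have a nontrivial zero sum (Section~\ref{sec:zero}). Second, every set $A$ that is not too sparse has a point $a$ for which $A-a$ contains a balanced set (Sections~\ref{sec:frames}--\ref{sec:iteration}). The second statement concerns one set and is translation invariant, so a density increment is available.

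The increment has two kinds of steps. One adds a dimension and multiplies the density by almost $k$. The other passes to a thin cap of a convex surface. In dimension $d$, it multiplies the density by almost $R^2$ and divides the size by about $R^{d+1}$. The trade-off between the two produces the constant $2\sqrt2$.

\subsection{Zero Sums from Balanced Sets}\label{sec:zero}

\begin{definition}\label{def:balanced}
Let $X\subseteq G$ with $0\in X$ and $|X|\ge2$. We call $X$ \emph{balanced} if there is a compact convex family $\mathcal M$ of probability measures on $X$, containing $\mathbf 1_0$, with the following property. Define the \emph{width} of a character by
\[
w(\gamma)=\max_{\mu\in\mathcal M}|1-\widehat\mu(\gamma)| .
\]
Then every $\gamma$ with $w(\gamma)\le\tau$ satisfies
\begin{equation}\label{eq:balanced}
|\arg\widehat\mu(\gamma)|\le\frac1{2k}\quad\text{for all }\mu\in\mathcal M,\qquad
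|\arg\gamma(y)|\le\frac12\quad\text{for all }y\in X .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:zero}
If $X_1,\dots,X_k\subseteq G$ are balanced, then there are $y_j\in X_j$, not all zero, with $y_1+\dots+y_k=0$.
\end{lemma}

\begin{proof}
Let $\mathcal M_j$ and $w_j$ be the family and the width belonging to $X_j$. For $I\subseteq[k]$ put $w_I=\sum_{j\in I}w_j$. We use two facts.

First, $w_j(\gamma^{-1})=w_j(\gamma)$, and
\begin{equation}\label{eq:subadd}
\sqrt{w_j(\gamma\gamma')}\le\sqrt{w_j(\gamma)}+\sqrt{w_j(\gamma')} .
\end{equation}
To see this, integrate $1-\gamma\gamma'=(1-\gamma)+(1-\gamma')-(1-\gamma)(1-\gamma')$ against $\mu\in\mathcal M_j$. Bound the last term by Cauchy--Schwarz, using $\|1-\gamma\|^2_{L^2(\mu)}\le2w_j(\gamma)$.

Second, any $r$ characters $\gamma_1,\dots,\gamma_r$ satisfy a \emph{relation} $\prod_i\gamma_i^{c_i}=1$ with $c_i\in\{-1,0,1\}$ not all zero. Indeed, two of the $2^r>|G|$ subset products coincide.

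\medskip\noindent\textbf{Step 1: discarding some of the sets.}
Let $g=800r^4$ and $W=8gr+2$. Start with $I=[k]$. In round $i$, look for a character $\gamma_i$ and an index $j_i\in I$ with
\[
w_I(\gamma_i)\le W\qquad\text{and}\qquad w_{j_i}(\gamma_i)>\tau .
\]
If they exist, delete from $I$ every $j$ with $w_j(\gamma_i)>\tau/r^2$. Otherwise stop.

Fewer than $r$ rounds succeed. If $r$ did, take a relation among $\gamma_1,\dots,\gamma_r$, and let $i$ be the largest index with $c_i\ne0$. Since $j_i$ survived the earlier rounds, $w_{j_i}(\gamma_l)\le\tau/r^2$ for all $l<i$. Then~\eqref{eq:subadd} gives $w_{j_i}(\gamma_i)\le\tau$, a contradiction.

Each round deletes at most $Wr^2/\tau=Wk/r^7$ indices. Since $W<r^6$, the final set $I$ is nonempty. Call $\gamma$ \emph{wide} if $w_I(\gamma)>W$, and \emph{narrow} otherwise. By the stopping rule, a narrow character has $w_j(\gamma)\le\tau$ for every $j\in I$.

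\medskip\noindent\textbf{Step 2: forming teams.}
Reserve an index $j_0\in I$ and an element $y_0\in X_{j_0}\setminus\{0\}$. Assign each other index of $I$ to one of $g$ teams, independently and uniformly. Fix a team $J$ and a wide $\gamma$. Since $0\le w_j\le2$, and $1-e^{-t}\ge t/2$ for $t\in[0,1]$,
\[
\Pr\big(w_J(\gamma)<\tfrac12\big)\le e^{1/4}\,\mathbb E\,e^{-w_J(\gamma)/2}\le\exp\Big(\frac14-\frac{W-2}{4g}\Big)=e^{1/4-2r}.
\]
As $g\,2^re^{1/4-2r}<1$, we may fix the teams so that $w_J(\gamma)\ge1/2$ for every team $J$ and every wide $\gamma$.

\medskip\noindent\textbf{Step 3: each team damps all wide characters.}
Fix a team $J$. By a \emph{team measure} we mean a convolution of measures $\mu_j\in\mathcal M_j$, one for each $j\in J$. In particular, $\mathbf 1_0$ is a team measure.

We claim that every wide $\gamma$ has a team measure $\rho$ with $\|1-\gamma\|_{L^2(\rho)}\ge1/10$. For $j\in J$, choose $\mu_j$ attaining $w_j(\gamma)$ and put $z_j=1-\widehat\mu_j(\gamma)$. These numbers have non-negative real parts, so those in one of the two closed quadrants of the right half-plane have total modulus at least $1/4$. Choose $t_j\in[0,1]$, equal to zero for the other indices, with $\sum_jt_j|z_j|=1/4$. Let $\rho$ be the convolution of the measures $(1-t_j)\mathbf 1_0+t_j\mu_j$. Then $\widehat\rho(\gamma)=\prod_j(1-t_jz_j)$, and
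\[
\|1-\gamma\|_{L^2(\rho)}\ge|1-\widehat\rho(\gamma)|\ge\Big|\sum_jt_jz_j\Big|-\Big(e^{1/4}-\frac54\Big)\ge\frac1{4\sqrt2}-0.035>\frac1{10}.
\]

Now choose pairs $(\gamma_i,\rho_i)$ greedily. If some wide $\gamma$ has $\|1-\gamma\|_{L^2(\rho_l)}\le1/(10r)$ for all $l<i$, let $\gamma_i$ be such a character, and let $\rho_i$ be given by the claim. Otherwise stop.

Fewer than $r$ pairs are chosen. If $r$ were, take a relation among $\gamma_1,\dots,\gamma_r$, and this time let $i$ be the smallest index with $c_i\ne0$. The triangle inequality gives
\[
\|1-\gamma_i\|_{L^2(\rho_i)}\le\sum_{l>i}\|1-\gamma_l\|_{L^2(\rho_i)}<\frac1{10},
\]
a contradiction.

Let $\bar\rho$ be the average of the chosen measures, or $\mathbf 1_0$ if there is no wide character. Put $\nu_J=(\mathbf 1_0+\bar\rho)/2$. By the stopping rule, every wide $\gamma$ has $1-\operatorname{Re}\widehat{\bar\rho}(\gamma)\ge1/(200r^3)$. Hence
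\[
|\widehat\nu_J(\gamma)|^2\le\frac{1+\operatorname{Re}\widehat{\bar\rho}(\gamma)}2\le1-\frac1{400r^3}.
\]

\medskip\noindent\textbf{Step 4: counting.}
Let $\nu$ be the convolution of $\mathbf 1_{y_0}$ with the $g$ measures $\nu_J$. For wide $\gamma$,
\[
|\widehat\nu(\gamma)|\le\exp\big(-g/(800r^3)\big)=e^{-r}.
\]
For narrow $\gamma$, the number $\widehat\nu(\gamma)$ is a convex combination of products $\gamma(y_0)\prod_{j\in I\setminus\{j_0\}}\widehat\mu_j(\gamma)$ with $\mu_j\in\mathcal M_j$. By~\eqref{eq:balanced}, each such product has argument at most $1<\pi/2$ in absolute value. So $\operatorname{Re}\widehat\nu(\gamma)\ge0$. The trivial character contributes $1$, and therefore
\[
|G|\,\nu(0)\ge1-|G|e^{-r}>0 .
\]
Thus $0$ is a sum of elements $y_j\in X_j$, $j\in I$, with $y_{j_0}=y_0\ne0$. Take $y_j=0$ for $j\notin I$.
\end{proof}

\subsection{Frames}\label{sec:frames}

We now fix a nonempty $A\subseteq G$ and look for a balanced set inside a translate of it. The state of the iteration is the following object.

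\begin{definition}
A \emph{frame} for $A$ consists of a box
\[
Q=\prod_{i=1}^d\{0,\dots,L_i-1\}\times H\subseteq\Z^d\times H,
\]
where $d\ge0$ and $H$ is a finite abelian group, a nonempty set $Y\subseteq Q$, and an affine map $\phi:\Z^d\times H\to G$ that sends $Y$ injectively into $A$. Its \emph{dimension} is $d$, its \emph{size} is $|Q|$, and its \emph{density} is $|Y|/|Q|$. The frame is \emph{long} if $d<r$ and $L_i\ge k^2$ for all $i$.

A point $x\in Y$ is \emph{deep} if the convex hull of the $\Z^d$-components of $Y-x$ contains $\prod_i[-L_i/R^2,L_i/R^2]$. When $d=0$, every point is deep.
\end{definition}

Both kinds of increment produce their new frame through the next lemma.

\begin{lemma}\label{lem:rebox}
Given a frame, let $Y'\subseteq Y$ be nonempty. Let $\psi:\Z^D\times H'\to\Z^d\times H$ be a homomorphism, with $D\ge1$ and $H'$ finite, and let $K=-K\subseteq\R^D$ be a compact convex body. Suppose that $\psi$ is injective on $(K\cap\Z^D)\times H'$, and let $S$ be the image of this set. Then $A$ has a frame of dimension $D$, size at least $\vol(K)|H'|/(2D)^D$, and density at least $|Y'|/|Y'-S|$.
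\end{lemma}

\begin{proof}
Take $v_i,\lambda_i$ from Theorem~\ref{thm:minkowski}. Let $Q'\subseteq\Z^D\times H'$ be the box with sides $L_i'=\lceil1/(D\lambda_i)\rceil$. Then
\[
|Q'|\ge\frac{|H'|}{D^D\lambda_1\cdots\lambda_D}\ge\frac{\vol(K)|H'|}{(2D)^D}.
\]
The homomorphism $\iota(z,h)=(\sum_iz_iv_i,h)$ is injective. It maps $Q'$ into $K\times H'$, because $\sum_i(L'_i-1)\lambda_i<1$. So $T=\psi(\iota(Q'))$ is a subset of $S$ with $|Q'|$ elements.

We have $\sum_{t\in Y'-T}|Y'\cap(t+T)|=|Y'||T|$. Hence some $t$ satisfies $|Y'\cap(t+T)|\ge|Y'||T|/|Y'-S|$. The new frame consists of $Q'$, the set $\{z\in Q':t+\psi(\iota(z))\in Y'\}$, and the map $z\mapsto\phi(t+\psi(\iota(z)))$.
\end{proof}

\subsection{Frames without a Deep Point}

If no point is deep, then $Y$ lies near the boundary of its convex hull. We pass to a thin cap of that boundary, as in~\cite{PZ}.

\begin{lemma}\label{lem:cap}
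Suppose that a long frame of dimension $d$, size $|Q|$ and density $\alpha$ has no deep point. Then $A$ has a frame of dimension $d$, size at least $|Q|R^{-(d+1)}r^{-2d}$, and density at least $R^{2-\delta}\alpha$.
\end{lemma}

\begin{proof}
Here $d\ge1$. For a point with $\Z^d$-component $z$, or for $z\in\R^d$, use the scaled coordinates $u_i=z_i/L_i$. Write $u=(u',u_d)$ with $u'\in\R^{d-1}$.

Since $x\in Y$ is not deep, a separating hyperplane gives a vector $v(x)$ with $\|v(x)\|_\infty=1$ such that
\[
v(x)\cdot\big(u(y)-u(x)\big)\le\|v(x)\|_1/R^2\le r/R^2\qquad\text{for all }y\in Y .
\]
After permuting and reflecting the coordinates of the box, we may assume that the last coordinate of $v(x)$ is $+1$ for all $x$ in a set $Y'\subseteq Y$ with $|Y'|\ge|Y|/(2r)$. For these $x$ write $v(x)=(-s(x),1)$. Define, for $p\in\R^{d-1}$,
\[
f(p)=\min_{x\in Y'}\Big(u_d(x)+s(x)\cdot\big(p-u'(x)\big)\Big).
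\]
The function $f$ is concave and $1$-Lipschitz in each coordinate, and
\begin{equation}\label{eq:graph}
0\le u_d(y)-f(u'(y))\le r/R^2\qquad\text{for all }y\in Y'.
\end{equation}

Cut $[0,1)^{d-1}$ into the $R^{d-1}$ cubes $c+[0,1/R)^{d-1}$. For each corner $c$, let $\ell_c$ be an affine function attaining the minimum that defines $f(c)$, and let $s_c$ be its slope. Put $t=r/R$ and
\[
\eta_c=\frac1r\sum_{i<d}\Big(2f(c)-f(c+t\mathbf e_i)-f(c-t\mathbf e_i)\Big),
\]
where the $\mathbf e_i$ are the standard basis vectors.

The function $\ell_c-f$ is convex and non-negative, and it vanishes at $c$. Its values at $c+t\mathbf e_i$ and $c-t\mathbf e_i$ add up to the $i$-th second difference above. Every point of the cube is a convex combination of $c$ and the points $c+t\mathbf e_i$, with weight at most $1/r$ on each of the latter. Hence
\begin{equation}\label{eq:flat}
0\le\ell_c-f\le\eta_c\qquad\text{on the cube with corner }c .
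\end{equation}

Next we bound $\sum_c\eta_c$. Along a line of corners $c_j=c_0+(j/R)\mathbf e_i$, put $\Delta_j=f(c_j)-f(c_j-t\mathbf e_i)$, so that $|\Delta_j|\le t$. The $i$-th second difference at $c_j$ is $\Delta_j-\Delta_{j+r}$. Its sum over $0\le j<R$ telescopes, and is at most $2rt=2r^2/R$. There are $R^{d-2}$ lines in each of fewer than $r$ directions, so
\begin{equation}\label{eq:sumeta}
\sum_c\eta_c\le2r^2R^{d-3}.
\end{equation}
For $d=1$ there is one cube and $\eta_c=0$, so~\eqref{eq:sumeta} also holds.

Let $Y_c$ be the set of $y\in Y'$ with $u'(y)$ in the cube with corner $c$. Define
\[
K_c=\Big\{z\in\R^d:\ |u_i|\le\frac1{rR}\ \text{ for }i<d,\quad|u_d-s_c\cdot u'|\le\frac1{R^2}\Big\},\qquad S_c=(K_c\cap\Z^d)\times H .
\]
On $Y_c-S_c$, each $u_i$ with $i<d$ lies in an interval of length $(1+2/r)/R$. By~\eqref{eq:graph} and~\eqref{eq:flat}, the quantity $u_d-\ell_c(u')$ lies in an interval of length $\eta_c+(r+2)/R^2$. Since $L_i\ge k^2$, there are at most $(1+3/r)L_i/R$ choices for each $z_i$ with $i<d$, and then at most $(\eta_c+2r/R^2)L_d$ choices for $z_d$. Using $(1+3/r)^{d}<21$ and~\eqref{eq:sumeta},
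\[
\sum_c|Y_c-S_c|\le21\,|Q|\,R^{1-d}\sum_c\Big(\eta_c+\frac{2r}{R^2}\Big)\le\frac{63r^2|Q|}{R^2}.
\]
On the other hand, $\sum_c|Y_c|\ge\alpha|Q|/(2r)$. So some nonempty $Y_c$ has
\[
\frac{|Y_c|}{|Y_c-S_c|}\ge\frac{\alpha R^2}{126r^3}\ge\alpha R^{2-\delta},
\]
by~\eqref{eq:params}. Apply Lemma~\ref{lem:rebox} to $Y_c$ and $K_c$, with $\psi$ the identity. The new size is at least
\[
\frac{\vol(K_c)|H|}{(2d)^d}=\frac{|Q|}{r^{d-1}R^{d+1}d^d}\ge|Q|R^{-(d+1)}r^{-2d}.\qedhere
\]
\end{proof}

\subsection{Frames with a Deep Point}

Around a deep point we can choose moves of mean zero in the coordinates of the frame. A character whose phase is linear in these coordinates sees no drift. Any other character of small width supplies a new coordinate.

\begin{lemma}\label{lem:coord}
Suppose that a long frame of dimension $d$, size $|Q|$ and density $\alpha$ has $|Y|\ge2$ and a deep point $x$. Then either $X=\phi(Y)-\phi(x)$ is balanced, or $A$ has a frame of dimension $d+1$, size at least $|Q|\,k^{-1}r^{-(2d+1)}$, and density at least $k^{1-3\delta}\alpha$.
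\end{lemma}

\begin{proof}
For $y\in Y$, let $z(y)$ be the $\Z^d$-component of $y-x$. Call a probability measure on $Y$ \emph{centered} if $z$ has mean zero under it. We identify $Y$ with $X$, and let $\mathcal M$ be the family of centered measures. It is compact and convex, and it contains the point mass at $x$.

Since $x$ is deep, $-z(y)/R^2$ lies in the convex hull of $z(Y)$ for every $y\in Y$. Therefore
\begin{equation}\label{eq:weight}
\text{every }y\in Y\text{ has weight at least }1/(2R^2)\text{ in some centered measure.}
\end{equation}
Let $\gamma$ be a character with $w(\gamma)\le\tau$. We show that either~\eqref{eq:balanced} holds for $\gamma$, or the required frame exists.

\medskip\noindent\textbf{The phase of $\gamma$ is nearly linear.}
Write $\gamma(\phi(y)-\phi(x))=e(\theta(y))$ with $|\theta(y)|\le1/2$. Since $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$, every centered $\mu$ has $\mathbb E_\mu\theta^2\le\tau/8$. By~\eqref{eq:weight},
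\[
|\theta(y)|\le\sigma:=R\sqrt\tau\qquad\text{for all }y\in Y .
\]
It follows from~\eqref{eq:params} that $2\pi\sigma\le1/2$ and $12\sigma\tau\le1/(2k)$. Using $|\sin2\pi t-2\pi t|\le42|t|^3$, we get
\begin{equation}\label{eq:cubic}
\big|\operatorname{Im}\widehat\mu(\gamma)-2\pi\,\mathbb E_\mu\theta\big|\le6\sigma\tau\qquad\text{for all centered }\mu .
\end{equation}
As $|\operatorname{Im}\widehat\mu(\gamma)|\le\tau$, this gives $|\mathbb E_\mu\theta|\le\tau/2$.

By linear programming duality, there is a $v\in\R^d$ such that $\tau/2+v\cdot z(y)-\theta(y)\ge0$ for all $y\in Y$. This non-negative function has mean at most $\tau$ under every centered measure. By~\eqref{eq:weight}, it is at most $2R^2\tau$ everywhere. Thus
\begin{equation}\label{eq:nearlinear}
|\theta(y)-v\cdot z(y)|\le\omega:=2R^2\tau\qquad\text{for all }y\in Y .
\end{equation}
Note that $1/k\le\omega<1/2$.

Let $\phi_0$ be the homomorphism underlying $\phi$. The map $(z,h)\mapsto\gamma(\phi_0(z,h))\,e(-v\cdot z)$ is a character of $\Z^d\times H$. Write it as $e(\kappa(z,h))$, where
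\[
\kappa(z,h)=\xi\cdot z+\chi(h)\in\R/\Z .
\]
Here $\xi\in\R^d$, and $\chi:H\to\R/\Z$ is a homomorphism, with image $\frac1m\Z/\Z$ for some $m\ge1$. For $y\in Y$ we have $\kappa(y-x)\equiv\theta(y)-v\cdot z(y)\pmod 1$, so $\|\kappa(y-x)\|\le\omega$.

By Theorem~\ref{thm:dirichlet} with $J=\lceil1/\omega\rceil\le k$, write
\[
\xi_i=a_i/q_i+\zeta_i,\qquad\gcd(a_i,q_i)=1,\qquad q_i\le k,\qquad q_i|\zeta_i|\le\omega .
\]
Put $q=\operatorname{lcm}(m,q_1,\dots,q_d)$ and $\beta=\max\{\omega,|\zeta_1|L_1,\dots,|\zeta_d|L_d\}$.

\medskip\noindent\textbf{Case 1: $q\beta<1/r$.}
For $y\in Y$, the real number $\theta(y)-(v+\zeta)\cdot z(y)$ lies in $\frac1q\Z$. By~\eqref{eq:nearlinear}, its absolute value is at most $(d+1)\beta\le r\beta<1/q$. So it is zero, and $\theta$ is exactly linear on $Y$. Hence $\mathbb E_\mu\theta=0$ for every centered $\mu$. By~\eqref{eq:cubic} and $\operatorname{Re}\widehat\mu(\gamma)\ge1-\tau\ge1/2$,
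\[
|\arg\widehat\mu(\gamma)|\le12\sigma\tau\le\frac1{2k}.
\]
Also $|\arg\gamma|\le2\pi\sigma\le1/2$ on $X$. So~\eqref{eq:balanced} holds for $\gamma$.

\medskip\noindent\textbf{Case 2: $q\beta\ge1/r$.}
We first show that $\kappa$ takes many well-separated values on
\[
\mathcal U=\{(z,h)\in\Z^d\times H:\ 0\le z_i\le L_i/r\text{ for all }i\}.
\]
Let $t\in\frac1q\Z$, and let $t_i\in[0,L_i/(2r)]$ be real. The numbers $1/m$ and $a_i/q_i$ generate $\frac1q\Z/\Z$. So $t\equiv\sum_ia_ib_i/q_i+\chi(h)\pmod1$ for some integers $b_i$ and some $h\in H$. Choose integers $z_i\equiv b_i\pmod{q_i}$ with $t_i\le z_i<t_i+q_i$. Since $q_i\le k\le L_i/(2r)$, the point $(z,h)$ lies in $\mathcal U$, and
\[
\Big\|\kappa(z,h)-t-\sum_i\zeta_it_i\Big\|\le\sum_iq_i|\zeta_i|\le d\omega .
\]
The sums $\sum_i\zeta_it_i$ fill an interval of length at least $\max_i|\zeta_i|L_i/(2r)$, which is a single point if $d=0$. Widening this interval by $\omega$ on each side gives an interval $F$ of length at least $\beta/(2r)$. The subset $\frac1q\Z+F$ of $\R/\Z$ has measure at least $\min\{1,q\beta/(2r)\}\ge1/(2r^2)$, and each of its points is within $(d+1)\omega$ of $\kappa(\mathcal U)$.

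Choose a maximal family $u_1,\dots,u_M\in\mathcal U$ whose $\kappa$-values are pairwise more than $4\omega$ apart. The arcs of radius $(d+5)\omega$ about these values cover $\frac1q\Z+F$. Each arc has length at most $3r\omega$, so
\[
M\ge\frac1{6r^3\omega}.
\]

We now construct the frame. Choose $h_0\in H$ with $\chi(h_0)\equiv1/m$, and let $H'=\ker\chi$. Define
\[
\psi:\Z^{d+1}\times H'\to\Z^d\times H,\qquad\psi(z,j,h)=(z,\,jh_0+h),
\]
\[
K=\big\{(z,j)\in\R^{d+1}:\ |z_i|\le L_i/r\text{ for all }i,\quad|\xi\cdot z+j/m|\le\omega\big\}.
\]
If two points of $(K\cap\Z^{d+1})\times H'$ have the same image under $\psi$, then they have the same $z$, and their $j$-coordinates are congruent modulo $m$. These coordinates differ by at most $2\omega m<m$, so the points coincide. Let $S$ be the image of $(K\cap\Z^{d+1})\times H'$.

On $S$ we have $\|\kappa\|\le\omega$. Hence $\|\kappa(p-x)\|\le2\omega$ for all $p\in Y-S$, and the $M$ sets $Y-S+u_l$ are pairwise disjoint. They lie in a common box with at most $(1+3/r)L_i$ integers on its $i$-th side. So $M|Y-S|\le21|Q|$, and by~\eqref{eq:params},
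\[
\frac{|Y|}{|Y-S|}\ge\frac\alpha{126r^3\omega}=\frac{\alpha k}{252r^{12}R^2}\ge\alpha k^{1-3\delta}.
\]
Apply Lemma~\ref{lem:rebox} with $Y'=Y$. Since $\vol(K)=2\omega m\prod_i(2L_i/r)$ and $|H'|=|H|/m$, the new size is at least
\[
\frac{\omega|Q|}{r^d(d+1)^{d+1}}\ge|Q|\,k^{-1}r^{-(2d+1)}.\qedhere
\]
\end{proof}

\subsection{The Iteration}\label{sec:iteration}

\begin{lemma}\label{lem:single}
Suppose that $A\subseteq G$ is nonempty and that, for every $a\in A$, the set $A-a$ contains no balanced set. Then $\Lambda:=\log(|G|/|A|)$ satisfies
\[
\Lambda\ge(1-\eps)\sqrt{8\log|G|\log k}-16\log k .
\]
\end{lemma}

\begin{proof}
Start from the long frame with $d=0$, $H=G$, $Y=A$ and $\phi$ the identity. While $|Y|\ge2$, proceed as follows.

If there is no deep point, apply Lemma~\ref{lem:cap}. Otherwise apply Lemma~\ref{lem:coord}, whose first alternative is excluded by the hypothesis. Then \emph{trim} the new frame: for each side with $L_i<k^2$, fix that coordinate at a value giving the densest slice. Trimming a coordinate does not decrease the density. It lowers the dimension by one and divides the size by less than $k^2$.

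The density is always at least $|A|/|G|$, and $|Y|\le|A|$. So the size is always at most $|G|$. After trimming we therefore have $2^d\le|G|<2^r$, and the frame is long again. Each step multiplies the density by at least $2$, so the process ends. It ends with $|Y|=1$, and hence with size at most $e^\Lambda$.

Suppose that Lemma~\ref{lem:coord} was used $s$ times and Lemma~\ref{lem:cap} was used $t$ times. Put
\[
U=s\log k,\qquad V=t\log R,\qquad\Lambda'=\Lambda/(1-3\delta).
\]
The final density is at most $1$, so $(1-3\delta)U+(2-\delta)V\le\Lambda$. Consequently
\begin{equation}\label{eq:budget}
U+2V\le\Lambda',\qquad\text{and hence}\qquad UV\le\Lambda'^2/8 .
\end{equation}

The dimension never exceeds $s$, and it is at most $s-1$ whenever Lemma~\ref{lem:coord} is applied. At most $s$ coordinates are trimmed in total. Adding up the losses in size,
\[
\log|G|\le\Lambda+s\big(\log k+2s\log r\big)+t\big((s+1)\log R+2s\log r\big)+2s\log k .
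\]
By~\eqref{eq:params}, $2\log r\le\delta\log R\le\delta\log k$. Together with~\eqref{eq:budget}, this gives
\[
\log|G|\le\frac{\delta U^2+(1+\delta)UV}{\log k}+\Lambda+3U+V\le\frac{(1+9\delta)\Lambda'^2}{8\log k}+4\Lambda'.
\]
Therefore $8\log|G|\log k\le(1+9\delta)(\Lambda'+16\log k)^2$. Since $(1-3\delta)/\sqrt{1+9\delta}\ge1-8\delta=1-\eps$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AC}]
Let $E(A)$ be the set of $a\in A$ for which $A-a$ contains no balanced set. For such $a$, the smaller set $E(A)-a$ contains none either. So if $E(A)$ is nonempty, Lemma~\ref{lem:single} applies to it and gives the stated bound on its size.

Now let $a_j\in A_j\setminus E(A_j)$ for each $j\in[k]$. Choose balanced sets $X_j\subseteq A_j-a_j$, and let $y_j\in X_j$ be given by Lemma~\ref{lem:zero}. Then the elements $a_j'=a_j+y_j$ form a second representation.
\end{proof}

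\section{A Matching Upper Bound for the Recovery Threshold}\label{sec:UB}

We use Behrend's construction in its standard form for $k$ summands.

\begin{lemma}[Behrend~\cite{Behrend}]\label{lem:behrend}
For all integers $k\ge2$, $d\ge3$ and $q\ge1$, there is a set $P$ of at least $q^{d-2}/d$ non-negative integers with the following properties. Every sum of $k$ elements of $P$ is less than $(kq)^d$, and the equation $p_1+\dots+p_k=kp$ has only the solutions $p_1=\dots=p_k=p$ in $P$.
\end{lemma}

\begin{proof}
The squared Euclidean norm takes at most $dq^2$ values on $\{0,\dots,q-1\}^d$. So some sphere about the origin contains at least $q^{d-2}/d$ of these vectors. Read them as the digits of integers in base $kq$. Adding $k$ such integers produces no carries. A solution therefore expresses a point of the sphere as the average of $k$ points of the sphere, and strict convexity makes them all equal.
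\end{proof}

In the next two proofs, $o(1)$ denotes a quantity that tends to $0$ as $C\to\infty$, uniformly in the stated range. In that range, both $k$ and $\log n/\log k$ (respectively $\log N/\log k$) tend to infinity with $C$.

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Take $d=\lceil\sqrt{2\log n/\log k}\,\rceil+2$ and $q=\lceil(dn)^{1/(d-2)}\rceil$. Then $|P|\ge n$. Choose distinct $p_1,\dots,p_n\in P$, and put $p_{j,i}=p_i$ for every $j$. Property~\ref{prop:dec} holds, and the sumset has size
\[
L\le(kq)^d\le(2k)^d(dn)^{d/(d-2)}.
\]
Hence
\[
\log(L/n)\le d\log(2k)+\frac{2\log n}{d-2}+3\log d\le\big(2\sqrt2+o(1)\big)\sqrt{\log n\log k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:colored}]
Given a $(k+1)$-colored sum-free set of size $n$, let $A_j=\{a_{j,i}:i\in[n]\}$. The definition implies that the $n$ elements of each color are distinct. It also implies that $a_{1,i}+\dots+a_{k,i}=-a_{k+1,i}$ has only one representation in $A_1+\dots+A_k$. Assume $\eps\le1$ and apply Theorem~\ref{thm:AC} with $\eps/6$, which is allowed for large $C$. Every $i$ has a $j\le k$ with $a_{j,i}\in E(A_j)$, so
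\[
n\le k^{17}N\exp\Big(-(1-\eps/6)\sqrt{8\log N\log k}\Big).
\]
Since $\log k=o(1)\sqrt{\log N\log k}$, the upper bound follows.

For the construction, take $d=\lceil\sqrt{2\log N/\log k}\,\rceil$ and $q=\lfloor N^{1/d}/k\rfloor$. For large $C$ we have $d\ge3$ and $N^{1/d}\ge k$, so $q\ge N^{1/d}/(2k)$. As $(kq)^d\le N$, the tuples $(p,\dots,p,-kp)$ with $p\in P$ form a $(k+1)$-colored sum-free set in $\Z/N\Z$. Its size is at least
\[
N^{1-2/d}(2k)^{-d}/d=N\exp\Big(-\big(2\sqrt2+o(1)\big)\sqrt{\log N\log k}\Big).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

In the range of Theorems~\ref{thm:LB}(a) and~\ref{thm:UB}, different exponent sets and an arbitrary matching do no better than one Behrend set used for every factor, to first order in the exponent. The two steps of the increment correspond to the two costs of that construction: a factor of $k$ per digit to prevent carries, and a factor of $q^2$ to lie on a sphere.

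Multivariate monomials do not help either. Exponent vectors can be mapped to the integers by a linear functional that is injective on the sumset, and this preserves Property~\ref{prop:dec} and the threshold.

~\\Two problems remain open.

\textbf{Few factors.} The question of~\cite{CMS} for $k=2$ is not settled here, nor is the question for any other fixed $k$. Our proof spends summands in Lemma~\ref{lem:zero}, which may discard sets in each of about $\log_2|G|$ rounds. The absence of drift cannot by itself suffice with fewer summands. For example, the $k$ sets $\{0,\mathbf e_j\}$ in $\mathbb F_2^k$ are symmetric, and they have no nontrivial zero sum. We have not optimized the power of $\log n$ in our range for $k$. It would be interesting to obtain a lower bound of $n\exp((\log n)^{\Omega(1)})$ for some $k=(\log n)^{o(1)}$.

\textbf{Removal for long equations.} Theorem~\ref{thm:AC} produces a second representation in which some summands may stay fixed. A removal lemma needs many representations in which all summands move. Does the arithmetic removal lemma for $x_1+\dots+x_k=0$ in cyclic groups have quasi-polynomial bounds when $k$ is polylogarithmic in the inverse of the fraction of elements removed?

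\end{document}
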